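\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fmin}{f_{\min}}
\newcommand{\fmax}{f_{\max}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\re}{Re}

\title{A sharp size threshold for semidefinite relaxations of\\ high-degree polynomial optimization on the hypercube}
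\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polynomial $f$ of degree $d$ is bounded below on $[-1,1]^n$ by $-\|f\|_{1,T}$, where $\|f\|_{1,T}$ is the $1$-norm of its Chebyshev coefficients. Starting from this trivial bound, De Klerk and Vera showed that a Schm\"udgen-type semidefinite program of size $O(d/\sqrt{\epsilon})^n$ approximates the minimum of $f$ to within $\epsilon\|f\|_{1,T}$. We prove that, for large $d$ and in the worst case, no substantially smaller semidefinite program improves on the trivial bound. For all $\theta,\eta>0$, all $d\ge d_0(\theta,\eta)$ and all $n\ge1$, every semidefinite relaxation of size at most $d^{(1-\theta)n}$ whose constraints do not depend on the objective returns a value below $-(1-\eta)$ for some $f$ with $\|f\|_{1,T}\le 1$ and $|f|\le\eta$. The optimal size is therefore $d^{(1+o(1))n}$ as $d\to\infty$, for every fixed $\epsilon\in(0,1)$, and the Schm\"udgen hierarchy attains it. The same proof applies to $\{\pm1\}^n$. For parity equations of large constant arity and large $n$, relaxations of size $2^{(1-\theta)n}$ cannot distinguish $(1-\eta)$-satisfiable systems from those that are at most $(\frac12+\eta)$-satisfiable.

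\medskip
\noindent\textbf{Keywords:} semidefinite programming $\cdot$ Positivstellensatz $\cdot$ extension complexity $\cdot$ polynomial kernel method
\end{abstract}

\section{Introduction}

Let $\K=[-1,1]^n$. By the Positivstellensatz of Schm\"udgen \cite{Sch91}, a polynomial that is strictly positive on $\K$ is a sum of terms
\[
q(\x)^2\prod_{i\in I}(1-x_i)\prod_{i\in J}(1+x_i)\qquad (q\in\R[\x],\ I,J\subseteq[n]).
\]
Write $\mathcal{T}_r$ for the cone generated by the terms of degree at most $r$. The minimum $\fmin$ of a polynomial $f$ on $\K$ is bounded below by
\[
\hat f_{(r)}:=\sup\{c : f-c\in\mathcal{T}_r\},
\]
which is the value of a semidefinite program (SDP). Laurent and Slot \cite{LS} proved that $\fmin-\hat f_{(r)}=O(1/r^2)$. De Klerk and Vera obtained a bound with a simple dependence on $n$ and on the degree by changing the norm. Expand $f=\sum_\alpha f_\alpha T_\alpha$ in the Chebyshev basis $T_\alpha(\x)=\prod_iT_{\alpha_i}(x_i)$, and let $\|f\|_{1,T}=\sum_\alpha|f_\alpha|$.

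\begin{theorem}[De Klerk and Vera \cite{dKV}]\label{thm:dKV}
For every $f\in\R[\x]$ of degree at most $d$, one has $\hat f_{(d)}\ge-\|f\|_{1,T}$, and
\[
\fmin-\hat f_{(rn)}\le\frac{\pi^2d^2}{(r+2)^2}\,\|f\|_{1,T}\qquad\text{for all integers } r\ge\pi d .
\]
\end{theorem}

The first bound is cheap, but it ignores all cancellation between the terms of $f$. The second is accurate, but it needs an SDP of size $O(d)^n$, about the size of a grid on which $f$ could be minimized by exhaustive search. We ask whether any SDP, of the sum-of-squares type or not, offers a trade-off between the two.

To make this precise, let $\mathbf{t}(\x)=(T_\alpha(\x))_{|\alpha|\le d}$, and let $\mathbb{S}^N_+$ be the cone of real positive semidefinite $N\times N$ matrices. A \emph{relaxation of size $N$} for the pair $(n,d)$ is a set
\begin{equation}\label{eq:relaxation}
\cR=\Phi(\mathbb{S}^N_+\cap\mathcal{L})\qquad(\mathcal{L}\text{ an affine subspace},\ \Phi\text{ an affine map})
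\end{equation}
that contains $\mathbf{t}(\x)$ for all $\x\in\K$. Its value for $f$ and its worst-case error are
\[
f_{\cR}:=\inf_{y\in\cR}\sum_\alpha f_\alpha y_\alpha,\qquad
\err(\cR):=\sup\{\fmin-f_{\cR} : \deg f\le d,\ \|f\|_{1,T}\le1\}.
\]
This is the usual model of extension complexity \cite{FMPTW,GPT,LRS}. The constraints may not depend on $f$, but they are otherwise arbitrary. The size of a block-diagonal SDP is the sum of the orders of its blocks, so linear programs are included.

The dependence of the sum-of-squares hierarchies on $r$ is by now well understood. The $1$-norm approach was extended to Putinar-type certificates in \cite{GdKV}. Blomenhofer et al.\ \cite{BGH} announced, with formal proofs, that the worst-case error on the hypercube has order $1/r^4$ for fixed $n,d\ge4$; see Zhao and Gan \cite{ZG} for the torus. Much less is known about arbitrary relaxations for $\K$. Scheiderer \cite{Scheiderer} showed that exact ones do not exist in general, and Averkov \cite{Averkov} showed that an exact one needs size at least $\binom{n+\lfloor d/2\rfloor}{n}$.

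Lower bounds that allow an error have mostly been studied for constraint satisfaction problems on $\{\pm1\}^n$. For linear programs they are due to Chan et al.\ \cite{CLRS} and to Kothari, Meka and Raghavendra \cite{KMR}. The first superpolynomial bounds for SDPs are due to Lee, Raghavendra and Steurer \cite{LRS}. Kothari and Lin \cite{KL} recently improved these to $\exp(\Omega(n/\log^2n))$ for predicates that support a pairwise uniform distribution, such as parities of three variables. Exponential lower bounds for semidefinite formulations and their approximations are proved in \cite{BI}, and for the matching polytope in \cite{OpenAI}. Our question requires the exact constant in the exponent at constant error. We are not aware of an earlier result of that kind, even for linear programs.

\subsection*{Contributions}

We show that there is no trade-off when $d$ is large.

\begin{theorem}\label{thm:main}
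For all $\theta,\eta\in(0,1)$ there is a $d_0$ with the following property. Let $d\ge d_0$ and $n\ge1$, and let $\cR$ be a relaxation for $(n,d)$ of size at most $d^{(1-\theta)n}$. Then some $f$ of degree at most $d$ satisfies
\[
\|f\|_{1,T}\le1,\qquad \max_{\x\in\K}|f(\x)|\le\eta,\qquad f_{\cR}<-(1-\eta).
\]
\end{theorem}

The number $d_0$ does not depend on $n$. The theorem thus covers a fixed large degree with $n\to\infty$, and also univariate polynomials with $d\to\infty$. Together with Theorem~\ref{thm:dKV} it gives a zero--one law. Let $\mathcal{E}_{n,d}(N)$ be the infimum of $\err(\cR)$ over all relaxations of size at most $N$.

\begin{corollary}\label{cor:threshold}
As $d\to\infty$, uniformly in $n\ge1$,
\[
\mathcal{E}_{n,d}(d^{cn})\longrightarrow
\begin{cases}1&\text{if }\frac12<c<1,\\ 0&\text{if }c>1.\end{cases}
\]
For fixed $\epsilon\in(0,1)$, the least size of a relaxation with error at most $\epsilon$ is $d^{(1+o(1))n}$, and the Schm\"udgen hierarchy attains this size.
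\end{corollary}

The lower bound is not tied to the $1$-norm. The polynomial in Theorem~\ref{thm:main} has $\fmax-\fmin\le2\eta$. Hence a guarantee $\fmin-f_{\cR}\le C(\fmax-\fmin)$, with any constant $C$, also requires size $d^{(1-o(1))n}$.

The proof applies to the Boolean cube as well. A \emph{Boolean relaxation} for $(n,d)$ is a set \eqref{eq:relaxation} that contains $(\prod_{i\in I}x_i)_{|I|\le d}$ for all $\x\in\{\pm1\}^n$. Its value for a system of parity equations $\prod_{i\in I_e}x_i=b_e$ ($e\in[M]$, $|I_e|\le d$) is $\sup_{y\in\cR}\frac1{2M}\sum_e(1+b_ey_{I_e})$. This is an upper bound on the fraction of the equations that can be satisfied.

\begin{theorem}\label{thm:boolean}
For all $\theta,\eta\in(0,1)$ there are $d$ and $n_0$ with the following property. For $n\ge n_0$, every Boolean relaxation for $(n,d)$ of size at most $2^{(1-\theta)n}$ has value at least $1-\eta$ for some system in which no assignment satisfies more than a fraction $\frac12+\eta$ of the equations.
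\end{theorem}

Size $2^n$ suffices for an exact relaxation, so the base $2$ is best possible. One may read Theorem~\ref{thm:boolean} as an unconditional analogue, for SDP relaxations, of the strong exponential time hypothesis with a gap. Unlike the bound in \cite{KL}, it needs the arity to be a large constant.

The main difficulty is to pass the exponent $\frac12$. A relaxation of size $O(\sqrt d)^n$ already controls every single Chebyshev moment (Example~\ref{ex:sqrt}); the same effect gives the inner product matrix a small positive semidefinite rank \cite{LWdW}. Moreover, a set of $O(d^{1-1/j})$ frequencies can contain a translate of every set of $j$ frequencies \cite{ABS}. So a small relaxation cannot be expected to miss a random frequency. We prove instead that, among the combinations of many random frequencies, it can use only boundedly many independent ones at the same time. We then construct an instance that stays hard in spite of this.

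\subsection*{Outline}

Section~\ref{sec:prelim} fixes notation, recalls how relaxations yield matrix factorizations, and gives the two upper bounds needed for Corollary~\ref{cor:threshold}. Section~\ref{sec:key} proves a decomposition lemma for matrix-valued functions that is independent of the matrix order. In Section~\ref{sec:kernels} we combine it with Fej\'er kernels at random frequencies, and so turn an arbitrary factorization into a structured sum of squares. Section~\ref{sec:hard} constructs a polynomial that such sums of squares cannot bound. The main results are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} discusses their limits.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Further notation}

The symbol $\E$ denotes the average over a finite set, unless another distribution is specified. We write $\mathbb{H}^N_+$ for the Hermitian positive semidefinite matrices of order $N$, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the Schatten $p$-norm. For $p\ge1$ we use the following standard facts; see \cite{Bhatia}. One has $\|UU^*\|_p=\|U^*U\|_p$. If $0\preceq A\preceq B$, then $\|A\|_p\le\|B\|_p$ and $A^{1/p}\preceq B^{1/p}$. Finally,
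\begin{equation}\label{eq:jensen}
\Tr\,(VHV^*)^p\le\Tr\,(VH^pV^*)\qquad\text{if } H\succeq0,\ \|V\|\le1,
\end{equation}
as one sees by applying Jensen's inequality at each eigenvector of $VHV^*$.

The Chebyshev polynomials satisfy $T_j(\cos\vartheta)=\cos j\vartheta$ and $T_jT_l=\frac12(T_{j+l}+T_{|j-l|})$. The second identity shows that $\|fg\|_{1,T}\le\|f\|_{1,T}\|g\|_{1,T}$.

\subsection{Functions on the Boolean cube}

For $w\in\{\pm1\}^s$ and $\sigma\in\F_2^s$, let $w^\sigma=\prod_jw_j^{\sigma_j}$. A scalar- or matrix-valued function on $\{\pm1\}^s$ has a unique expansion $F(w)=\sum_\sigma w^\sigma F_\sigma$, with
\[
F_\sigma=\E_w\,w^\sigma F(w),\qquad \sum_\sigma F_\sigma^*F_\sigma=\E_w\,F(w)^*F(w).
\]
The \emph{spectrum} of $F$ is the set of $\sigma$ with $F_\sigma\ne0$. It lies in a subspace $W\subseteq\F_2^s$ if and only if $F(w)$ depends only on the signs $w^\sigma$ with $\sigma\in W$. This property is therefore preserved by taking pointwise square roots.

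\subsection{Relaxations and factorizations}

The next lemma combines the factorization theorem of \cite{FMPTW,GPT} with a rescaling of the kind used in \cite{BDP}. The determinant argument goes back to Kiefer and Wolfowitz \cite{KW}.

\begin{lemma}\label{lem:factor}
Let $\cR$ be a set of the form \eqref{eq:relaxation}, let $X$ be a nonempty finite set, and let $y:X\to\cR$. There is a function $B$ on $X$, with $B(u)\succeq0$ and $\Tr B(u)\le N+1$ for all $u$, that has the following property. For every affine function $a$ that is nonnegative on $\cR$, there is an $A\succeq0$ with
\[
a(y(u))=\Tr AB(u)\quad(u\in X),\qquad \Tr A\le\max_{u\in X}a(y(u)).
\]
\end{lemma}

\begin{proof}
After passing to the smallest face of $\mathbb{S}^N_+$ that contains $\mathbb{S}^N_+\cap\mathcal{L}$, we may assume that $\mathcal{L}$ contains a positive definite matrix. By SDP duality, $a\circ\Phi$ then agrees on $\mathcal{L}$ with $Y\mapsto\Tr A_0Y+c$ for some $A_0\succeq0$ and $c\ge0$. Choose $Y(u)\in\mathbb{S}^N_+\cap\mathcal{L}$ with $\Phi(Y(u))=y(u)$. Then $B(u)=Y(u)\oplus1$ and $A=A_0\oplus c$ give the factorization.

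Compress $A$ and $B$ to the span of the ranges of the $B(u)$. Let $B_*\succ0$ maximize the determinant on the convex hull of $B(X)$. Replacing $B$ by $B_*^{-1/2}BB_*^{-1/2}$ and $A$ by $B_*^{1/2}AB_*^{1/2}$, we may assume that $B_*=I$. First-order optimality gives $\Tr(B(u)-I)\le0$. The bound on $\Tr A$ holds because $I$ is a convex combination of the $B(u)$.
\end{proof}

We will need two specific relaxations.

\begin{example}\label{ex:schmudgen}
For $r>d$, let $\cR_r$ consist of the vectors $(\varphi(T_\alpha))_{|\alpha|\le d}$, where $\varphi$ is a linear functional with $\varphi(1)=1$ that is nonnegative on $\mathcal{T}_r$. It is described by at most $4^n$ localizing matrices, so its size is at most $4^n\binom{n+r}{n}\le(4e(1+r/n))^n$. Also $f_{\cR_r}\ge\hat f_{(r)}$. For $\epsilon\in(0,1)$ and $r=n\lceil\pi d/\sqrt\epsilon\,\rceil$, Theorem~\ref{thm:dKV} gives error at most $\epsilon$ with size at most $(56\,d/\sqrt\epsilon)^n$.
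\end{example}

\begin{example}\label{ex:sqrt}
Let $q=\lceil\sqrt{d+1}\,\rceil$ and $S=\{0,-1,\dots,-(q-1)\}\cup\{q,2q,\dots,(q-1)q\}$. Then $|S|\le4\sqrt d$, and $S-S$ contains $\{-d,\dots,d\}$. Write $x_i=\cos\vartheta_i$. The matrix $(\cos\langle\beta-\beta',\vartheta\rangle)_{\beta,\beta'\in S^n}$ is positive semidefinite with unit diagonal, and
\[
T_\alpha(\x)=2^{-n}\sum_{\pm}\cos(\pm\alpha_1\vartheta_1\pm\dots\pm\alpha_n\vartheta_n)
\]
is a fixed average of its entries. For $\alpha=0$ we use a diagonal entry. Taking the same averages of all positive semidefinite matrices with unit diagonal gives a relaxation of size at most $(4\sqrt d)^n$, on which $y_0=1$ and $|y_\alpha|\le1$. The coefficient $f_0$ is the mean of $f$ for the Chebyshev measure, so $\fmin\le f_0$ and the error is at most $1$.
\end{example}

\section{A key lemma}\label{sec:key}

Fix positive integers $s$ and $L$, and let $\cW$ be the set of subspaces of $\F_2^s$ of dimension at most $L$. Let $\cC$ be the convex cone of functions
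\[
\sum_{W\in\cW}\Gamma_W,\qquad \Gamma_W:\{\pm1\}^s\to\mathbb{H}^N_+\ \text{with spectrum in }W.
\]
It contains the constant positive semidefinite functions and is closed under congruence.

A \emph{word} is a finite sequence $\mathsf{a}=(\sigma_1,\dots,\sigma_j)$ of elements of $\F_2^s$. Its \emph{rank} is the dimension of their span. For a matrix-valued function $F$, put $\mathsf{a}(F)=F_{\sigma_j}\cdots F_{\sigma_1}$ and
\[
\Omega_\ell(F):=\sum_{\mathsf{a}}\mathsf{a}(F)^*\mathsf{a}(F),
\]
where the sum is over all words of length at most $\ell$ and rank greater than $L$.

If $F$ is scalar and all words of rank greater than $L$ vanish on it, then its spectrum lies in some $W\in\cW$. The following is a robust matrix version of this remark. It is essential that $\ell$ does not depend on $N$. The proof uses separation and the GNS construction, as in the noncommutative Positivstellensatz of Helton and McCullough \cite{HM}.

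\begin{lemma}\label{lem:key}
For all $s,L$ and $\delta>0$ there is an integer $\ell$ such that
\[
F+\delta I+\ell\,\Omega_\ell(F)\in\cC
\]
for every $N$ and every $F:\{\pm1\}^s\to\mathbb{H}^N_+$ with $F(w)\preceq I$ for all $w$.
\end{lemma}

\begin{proof}
Suppose that for every $\ell$ there is a counterexample $F^\ell$, of some order.

\emph{Separation.} There is a nonzero functional $\Gamma\mapsto\sum_\sigma\Tr D^\ell_\sigma\Gamma_\sigma$, with Hermitian $D^\ell_\sigma$, that is nonnegative on $\cC$ and nonpositive at $F^\ell+\delta I+\ell\,\Omega_\ell(F^\ell)$. For $W\in\cW$ and fixed $w$, the function $w'\mapsto\sum_{\sigma\in W}w^\sigma(w')^\sigma$ is nonnegative. Testing on its products with positive semidefinite matrices gives
\begin{equation}\label{eq:dual}
\sum_{\sigma\in W}w^\sigma D^\ell_\sigma\succeq0\qquad(W\in\cW,\ w\in\{\pm1\}^s).
\end{equation}
In particular $D^\ell_0\pm D^\ell_\sigma\succeq0$. So we may normalize $\Tr D_0^\ell=1$, and then $\|D^\ell_\sigma\|_1\le1$ for all $\sigma$. Nonpositivity now reads
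\begin{equation}\label{eq:separation}
\sum_\sigma\Tr D^\ell_\sigma F^\ell_\sigma+\delta+\ell\Tr D^\ell_0\,\Omega_\ell(F^\ell)\le0 .
\end{equation}
The $F^\ell_\sigma$ are contractions, so $0\le\Tr D_0^\ell\,\Omega_\ell(F^\ell)\le2^s/\ell$.

\emph{Passing to the limit.} For a complex polynomial $a$ in noncommuting self-adjoint variables indexed by $\F_2^s$, let $a(F)$ be its value at the coefficients of $F$. There are countably many monomials, and $|\Tr D^\ell_\sigma a(F^\ell)|\le1$ for each of them. Hence, along a subsequence, the limit
\[
\varphi_\sigma(a):=\lim_\ell\Tr D^\ell_\sigma\,a(F^\ell)
\]
exists for all $\sigma$ and $a$. The GNS construction for $\varphi_0$ gives a Hilbert space, self-adjoint contractions $\mathsf{F}_\sigma$, and a cyclic vector $\xi$ with $\varphi_0(a)=\langle a(\mathsf{F})\xi,\xi\rangle$. The operators $\mathsf{F}(w):=\sum_\sigma w^\sigma\mathsf{F}_\sigma$ are positive, because the matrices $F^\ell(w)$ are.

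Since $|\varphi_\sigma(a^*a)|\le\varphi_0(a^*a)$, there are self-adjoint contractions $\mathsf{D}_\sigma$ with
\[
\varphi_\sigma(b^*a)=\langle\mathsf{D}_\sigma a(\mathsf{F})\xi,\,b(\mathsf{F})\xi\rangle .
\]
This identity shows that each $\mathsf{D}_\sigma$ commutes with each $\mathsf{F}_{\sigma'}$. From \eqref{eq:dual} and \eqref{eq:separation} we get
\begin{equation}\label{eq:limit}
\mathsf{D}_W(w):=\sum_{\sigma\in W}w^\sigma\mathsf{D}_\sigma\succeq0\quad(W\in\cW),\qquad
\sum_\sigma\langle\mathsf{D}_\sigma\mathsf{F}_\sigma\xi,\xi\rangle\le-\delta .
\end{equation}
Moreover, $\mathsf{a}(\mathsf{F})\xi=0$ for every word $\mathsf{a}$ of rank greater than $L$. Adding letters to a word does not lower its rank, and $\xi$ is cyclic. Therefore $\mathsf{a}(\mathsf{F})=0$ for all such words.

\emph{Splitting the limit.} Let $z_\sigma$ be the projection onto the closed span of the ranges of the operators $a(\mathsf{F})\mathsf{F}_\sigma$. Then $z_\sigma\mathsf{F}_\sigma=\mathsf{F}_\sigma$. This span is invariant under all $\mathsf{F}_{\sigma'}$, and under every operator that commutes with all of them. Thus the $z_\sigma$ commute with the $\mathsf{F}_{\sigma'}$, with the $\mathsf{D}_{\sigma'}$, and with each other.

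Using $z_\sigma\mathsf{a}(\mathsf{F})=\mathsf{a}(\mathsf{F})z_\sigma$ and induction on $j$, the range of $z_{\sigma_1}\cdots z_{\sigma_j}$ lies in the closed span of the ranges of words that contain all of $\sigma_1,\dots,\sigma_j$. So this product is zero whenever $\sigma_1,\dots,\sigma_j$ span a space of dimension greater than $L$.

Expand $I=\prod_\sigma(z_\sigma+(I-z_\sigma))$ as a sum of projections. For each nonzero term $z$ there is a $W\in\cW$ such that $z\mathsf{F}_\sigma=0$ for all $\sigma\notin W$. Hence
\[
z\sum_\sigma\mathsf{D}_\sigma\mathsf{F}_\sigma=\E_w\,z\,\mathsf{D}_W(w)\,\mathsf{F}(w)\succeq0,
\]
because the three factors are positive and commute. Summing over $z$ contradicts \eqref{eq:limit}.
\end{proof}

We will remove the added matrix by perturbing a square root.

\begin{lemma}\label{lem:perturb}
Let $R^*R=F+Z$, where $R$ is a rectangular matrix and $F,Z\succeq0$. There is an $R'$ with $(R+R')^*(R+R')=F$ and $R'^*R'\preceq Z$.
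\end{lemma}

\begin{proof}
Since $Z\preceq R^*R$, one has $Z=R^*JR$ for some $0\preceq J\preceq I$. Take $R'=((I-J)^{1/2}-I)R$, and use $(1-\sqrt{1-t})^2\le t$ on $[0,1]$.
\end{proof}

\section{Kernels of the Fej\'er type with random frequencies}\label{sec:kernels}

In this section we fix integers $p,r\ge2$ and $s\ge1$, and put $L=p^2$. All constants depend only on $p,r,s$. The parameter $Q$ is assumed to be sufficiently large in terms of these three numbers, and
\[
\lambda:=Q^{1-1/p}.
\]
A \emph{block} is a group $X$ with $Q\le|X|\le Q^2$ that is either $\Z_P$ for an odd prime $P$, or $\F_2^b$. In the second case we set $P=2$. In both cases the characters of $X$ form a vector space over $\F_P$.

\subsection{One block}

Define $\phi(z)=\sum_lc_lz^l$ by
\[
\phi(z)=\sum_{|l|\le r}\Bigl(1-\frac{|l|}{r+1}\Bigr)z^l\quad\text{if $P$ is odd},\qquad \phi(z)=1+z\quad\text{if }P=2.
\]
The first is the Fej\'er kernel on the unit circle, and the second is used only at $z=\pm1$. In both cases $c_l\ge0$ and $0\le\phi\le\phi(1)\le r+1$.

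A \emph{seed} is a tuple $\chi=(\chi_1,\dots,\chi_s)$ of characters of $X$. It defines a positive operator from functions on $X$ to functions on $\{\pm1\}^s$:
\begin{equation}\label{eq:kernel}
(\cK^\chi G)(w):=\E_{u\in X}\Bigl[\Bigl(\frac1r+\Bigl(1-\frac1r\Bigr)\prod_{j=1}^s\phi(w_j\chi_j(u))\Bigr)G(u)\Bigr].
\end{equation}
For $\gamma\in\Z^s$, write $\chi^\gamma=\prod_j\chi_j^{\gamma_j}$ and $c_\gamma=\prod_jc_{\gamma_j}$. The product in \eqref{eq:kernel} then equals $\sum_\gamma c_\gamma w^\gamma\chi^\gamma(u)$.

Call a seed \emph{admissible} if $\chi^\gamma\ne1$ for all $\gamma\not\equiv0\pmod P$ with $\max_j|\gamma_j|\le r+1$. A uniformly random seed is admissible with probability at least $1-(2r+3)^s/Q\ge\frac12$. For an admissible seed, orthogonality of characters gives
\begin{equation}\label{eq:moments}
\cK^\chi1=1,\qquad(\cK^\chi\re\chi_j)(w)=\tau w_j,\qquad\text{where } \tau=\Bigl(1-\frac1r\Bigr)c_1\in\Bigl[1-\frac2r,\,1\Bigr].
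\end{equation}

For $W\in\cW$, define the column vector
\[
v_W(w):=\Bigl((w^\sigma)_{\sigma\in W},\ (\lambda^{-1/2}w^\sigma)_{\sigma\in\F_2^s}\Bigr).
\]
We call the entries of its second part \emph{damped}. The next result writes $\cK^\chi G$ as a sum of squares in these bases, with controlled Gram matrices.

\begin{proposition}\label{prop:oneblock}
There is a constant $C$ with the following property. Let $X$ be a block and $G:X\to\mathbb{H}^N_+$, with $N$ arbitrary. For every seed $\chi$ there are matrices $G^\chi_W\succeq0$ $(W\in\cW)$ with
\begin{equation}\label{eq:gram}
(\cK^\chi G)(w)=\sum_{W\in\cW}(v_W(w)\otimes I)^*\,G^\chi_W\,(v_W(w)\otimes I)\qquad(w\in\{\pm1\}^s),
\end{equation}
and, averaging over all seeds,
\[
\E_\chi\sum_{W\in\cW}\Tr\,(G^\chi_W)^p\le C^p\sum_{u\in X}\Tr G(u)^p .
\]
\end{proposition}

\begin{proof}
\emph{Normalization.} Put
\[
Y=\Bigl(\sum_uG(u)^p\Bigr)^{1/p},\qquad H=\E_uG(u)+\lambda^{-1}Y.
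\]
Then $G(u)\preceq Y$ for all $u$, $H\preceq2Y$, and $\|Y\|_p^p=\sum_u\Tr G(u)^p$. We may assume that $H$ is invertible, by restricting to its range. The function $\tilde G=H^{-1/2}GH^{-1/2}$ satisfies $\E_u\tilde G(u)\preceq I$ and $\tilde G(u)\preceq\lambda I$.

For a character $\psi$, let $E(\psi)=\E_u\psi(u)\tilde G(u)$. The Cauchy--Schwarz inequality and Parseval's identity give
\begin{equation}\label{eq:rare}
\|E(\psi)\|\le1,\qquad
\E_\psi E(\psi)^*E(\psi)=\frac1{|X|}\E_u\tilde G(u)^2\preceq Q^{-1/p}I .
\end{equation}
With $C_0=(r+1)^s$, define
\[
F(w)=\frac1{C_0}\E_u\Bigl[\tilde G(u)\prod_j\phi(w_j\chi_j(u))\Bigr],
\qquad\text{so that}\qquad
F_\sigma=\sum_{\gamma\equiv\sigma\ (\mathrm{mod}\ 2)}\frac{c_\gamma}{C_0}\,E(\chi^\gamma).
\]
Then $0\preceq F(w)\preceq I$ and $\sum_\gamma c_\gamma\le C_0$.

\emph{Words of high rank are small.} We claim that every word $\mathsf{a}$ of rank greater than $L$ satisfies
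\begin{equation}\label{eq:words}
\E_\chi\,\mathsf{a}(F)^*\mathsf{a}(F)\preceq Q^{-(L+1)/p}I .
\end{equation}
The matrix $\mathsf{a}(F)$ is a combination of products $E(\chi^{\gamma^{(j)}})\cdots E(\chi^{\gamma^{(1)}})$, with fixed nonnegative coefficients of sum at most one. In each product, the integer vectors $\gamma^{(1)},\dots,\gamma^{(j)}$ have rank greater than $L$ modulo $2$. Their matrix thus has an odd minor of order $L+1$, whose absolute value is at most $(L+1)!\,r^{L+1}<Q$. As $P=2$ or $P\ge Q$, they also have rank greater than $L$ modulo $P$.

Apply such a product to a fixed vector, one factor at a time. No factor increases the norm. If $\gamma^{(i)}$ is not in the $\F_P$-span of the earlier vectors, then $\chi^{\gamma^{(i)}}$ is uniform and independent of the earlier characters. By \eqref{eq:rare}, that factor multiplies the expected squared norm by at most $Q^{-1/p}$. This happens at least $L+1$ times, and \eqref{eq:words} follows by convexity of the squared norm.

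By \eqref{eq:jensen} and \eqref{eq:words}, and since $(L+1)/p\ge p$,
\begin{equation}\label{eq:weightedwords}
\E_\chi\bigl\|H^{1/2}\mathsf{a}(F)^*\mathsf{a}(F)H^{1/2}\bigr\|_p^p
\le\E_\chi\Tr\bigl(\mathsf{a}(F)H^p\mathsf{a}(F)^*\bigr)\le Q^{-p}\,\|2Y\|_p^p .
\end{equation}

\emph{Applying the key lemma.} Take $\ell$ from Lemma~\ref{lem:key} with $\delta=1/(rC_0)$, and put
\[
Z=\lambda^{-1}Y+C_0\,\ell\,H^{1/2}\Omega_\ell(F)H^{1/2}.
\]
Since $\cK^\chi G=(1-\frac1r)C_0H^{1/2}FH^{1/2}+\frac1r\E_uG(u)$, the function $\cK^\chi G+Z$ exceeds
\[
\Bigl(1-\frac1r\Bigr)C_0\,H^{1/2}\bigl(F+\delta I+\ell\,\Omega_\ell(F)\bigr)H^{1/2}
\]
by a constant positive semidefinite matrix. It therefore lies in $\cC$, say $\cK^\chi G+Z=\sum_W\Gamma_W$. The number of words in $\Omega_\ell$ is a constant. So \eqref{eq:weightedwords} and Minkowski's inequality give, for a constant $C_1$,
\begin{equation}\label{eq:Z}
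\bigl(\E_\chi\|Z\|_p^p\bigr)^{1/p}\le C_1\lambda^{-1}\|Y\|_p .
\end{equation}

\emph{Gram matrices.} The function $R_W=\Gamma_W^{1/2}$ has spectrum in $W$. For each $w$, stack the matrices $R_W(w)$ and apply Lemma~\ref{lem:perturb}. This gives functions $R'_W$ with
\[
\cK^\chi G=\sum_W(R_W+R'_W)^*(R_W+R'_W),\qquad\sum_WR'_W(w)^*R'_W(w)\preceq Z .
\]
Form the block row
\[
U_W=\Bigl[\bigl((R_W)_\sigma\bigr)_{\sigma\in W},\ \bigl(\lambda^{1/2}(R'_W)_\sigma\bigr)_{\sigma\in\F_2^s}\Bigr],
\]
and let $G_W^\chi=U_W^*U_W$. Then $U_W(v_W(w)\otimes I)=R_W(w)+R'_W(w)$, which proves \eqref{eq:gram}.

By Parseval's identity, $(R_W)_\sigma^*(R_W)_\sigma\preceq\E_w\Gamma_W(w)\preceq C_0Y+Z$ and $(R'_W)_\sigma^*(R'_W)_\sigma\preceq Z$. Hence
\[
\|G^\chi_W\|_p=\|U_WU_W^*\|_p\le2^s\bigl(C_0\|Y\|_p+(1+\lambda)\|Z\|_p\bigr).
\]
The proposition now follows from \eqref{eq:Z}.
\end{proof}

\subsection{Several blocks}

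The matrix order does not enter Proposition~\ref{prop:oneblock}, so we may apply it again to its own output. For $\omega=(W_1,\dots,W_m)\in\cW^m$ and $w=(w_1,\dots,w_m)\in(\{\pm1\}^s)^m$, put $v_\omega(w)=\bigotimes_iv_{W_i}(w_i)$.

\begin{proposition}\label{prop:manyblocks}
Let $X=X_1\times\dots\times X_m$ be a product of blocks, and let $B:X\to\mathbb{H}^N_+$. There are admissible seeds $\chi^{(1)},\dots,\chi^{(m)}$ and matrices $G_\omega\succeq0$ such that $\cK=\bigotimes_i\cK^{\chi^{(i)}}$ satisfies
\[
(\cK B)(w)=\sum_{\omega\in\cW^m}(v_\omega(w)\otimes I)^*G_\omega(v_\omega(w)\otimes I),
\qquad
\sum_\omega\Tr G_\omega^p\le(2C)^{pm}\sum_{u\in X}\Tr B(u)^p .
\]
\end{proposition}

\begin{proof}
We treat the blocks in the order $m,m-1,\dots,1$. Just before block $i$ is treated, we have Gram matrices $G_\omega(u_1,\dots,u_i)\succeq0$, with $\omega\in\cW^{m-i}$, that represent the image of $B$ under the operators of blocks $i+1,\dots,m$. Initially these are the matrices $B(u)$.

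Apply Proposition~\ref{prop:oneblock} to all the functions $u_i\mapsto G_\omega(u_1,\dots,u_i)$, using one common random seed. By linearity, the resulting matrices represent the image of $B$ under the operators of blocks $i,\dots,m$. The sum of $\Tr(\cdot)^p$ over all Gram matrices and all remaining arguments grows, in expectation, by a factor of at most $C^p$. At least half of the seeds are admissible, so for some admissible seed the factor is at most $2C^p$. Fix that seed and continue.
\end{proof}

\section{A hard polynomial}\label{sec:hard}

The terms in Proposition~\ref{prop:manyblocks} that are damped in almost all blocks will turn out to be negligible. The other terms have their spectrum in
\[
\Lambda_\omega:=\bigl\{\sigma\in(\F_2^s)^m : \sigma_i\in W_i\text{ for at least } m/p\text{ indices } i\bigr\},
\]
where $\omega=(W_1,\dots,W_m)\in\cW^m$ and $L=p^2$, as before. A function with such a spectrum may depend arbitrarily on a fraction $1-1/p$ of the blocks, so a lower bound against squares of low degree is not enough. We use a noisy version of the functional of Grigoriev \cite{Grigoriev} and Schoenebeck \cite{Schoenebeck}.

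From now on $m=kn$. We divide the $m$ blocks into $k$ \emph{classes} of $n$ blocks each. Block $i$ carries the variables $w_{i1},\dots,w_{is}$, so each class has $\nu:=sn$ variables.

\begin{proposition}\label{prop:hard}
For every integer $p\ge2$ and every $\epsilon\in(0,1)$ there are $k$ and $s$ such that the following holds for all $n\ge1$. There are a polynomial
\[
h(w)=-\frac1M\sum_{e=1}^Mb_e\,w^{\sigma(e)},\qquad b_e\in\{\pm1\},
\]
in which every monomial contains exactly one variable from each class, and a linear functional $\pE$ on the functions on $\{\pm1\}^{sm}$, such that:
\begin{enumerate}
\item[(i)] $|h|\le\epsilon$ on $[-1,1]^{sm}$;
\item[(ii)] $\pE1=1$, $\pE\,b_ew^{\sigma(e)}=1-\epsilon$ for all $e$, and $|\pE w^\sigma|\le1$ for all $\sigma$;
\item[(iii)] $\pE|q|^2\ge-\epsilon\,\E_w|q(w)|^2$ for every $\omega\in\cW^m$ and every complex function $q$ with spectrum in $\Lambda_\omega$.
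\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Delta=\lceil4/\epsilon^2\rceil$. Choose $k\ge8$ so that
\begin{equation}\label{eq:k}
\mathrm{e}\Delta k^{2-k/2}\le\tfrac14,\qquad
\mathrm{e}\Delta k^2\le\min\bigl\{\mathrm{e}^{k/(8p)},\ \mathrm{e}^{\epsilon k/32}\bigr\}.
\end{equation}
Then choose a multiple $s$ of $8k$ so that
\begin{equation}\label{eq:s}
2^k\mathrm{e}^{-s/(8p)}\le\tfrac13,\qquad 2^{2(L+1)k}\mathrm{e}^{-\epsilon s/16}\le\tfrac\epsilon2 .
\end{equation}
Put $M=\Delta k\nu$, $t_0=\nu/k$ and $t=\nu/8$. Choose the $M$ monomials by picking their variables independently and uniformly from each class. For $U\subseteq[M]$, let $\partial U=\sum_{e\in U}\sigma(e)\in(\F_2^s)^m$.

\emph{Expansion.} We show that, with positive probability, both of the following hold.
\begin{enumerate}
\item[(a)] If $1\le|U|\le t_0$, then $\partial U\ne0$.
\item[(b)] If $t_0<|U|\le4t$, then $\partial U$ vanishes on fewer than $m/p$ blocks.
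\end{enumerate}

Let $|U|=j$. If $\partial U=0$, then the $j$ picks in each class can be matched in equal pairs. In one class this has probability at most $(j/\nu)^{j/2}$. Using $\binom Mj\le(\mathrm{e}M/j)^j$, the probability that (a) fails is at most
\[
\sum_{j=1}^{t_0}\Bigl(\mathrm{e}\Delta k\,(j/\nu)^{k/2-1}\Bigr)^j\le\sum_{j\ge1}4^{-j}=\tfrac13 .
\]

For (b), fix a set of at least $m/p$ blocks, and mark half of the variables in each of them. Class $g$ then has $a_g\le\nu/2$ marked variables, and $\sum_ga_g\ge k\nu/(2p)$. Give the marked variables independent uniform signs, and give the others the sign $+1$. The expected product of the signs of $j$ given picks is $1$ if every marked variable is picked an even number of times, and $0$ otherwise. Thus, with $\beta$ binomial with parameters $(a_g,\frac12)$, the probability of this event in class $g$ is
\[
\E\Bigl(1-\frac{2\beta}\nu\Bigr)^j\le\E\,\mathrm{e}^{-2j\beta/\nu}
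=\Bigl(\frac{1+\mathrm{e}^{-2j/\nu}}2\Bigr)^{a_g}\le\mathrm{e}^{-a_gj/(2\nu)} .
\]
Here we used $2\beta\le\nu$ and $j\le\nu/2$. The product over all classes is at most $\mathrm{e}^{-kj/(4p)}$. By \eqref{eq:k} and \eqref{eq:s}, the probability that (b) fails is at most
\[
2^m\sum_{j>t_0}(\mathrm{e}\Delta k^2)^j\mathrm{e}^{-kj/(4p)}
\le2^m\sum_{j>t_0}\mathrm{e}^{-kj/(8p)}\le2^{kn}\mathrm{e}^{-sn/(8p)}\le\tfrac13 .
\]
Fix monomials that satisfy (a) and (b).

\emph{Properties (i) and (ii).} For random signs $b_e$, Hoeffding's inequality shows that $|h|>\epsilon$ somewhere on $\{\pm1\}^{k\nu}$ with probability at most $2^{k\nu+1}\mathrm{e}^{-2k\nu}<1$. Fix signs for which this does not happen. Since $h$ is affine in each variable, (i) follows.

Let $\rho=1-\epsilon$ and $b_U=\prod_{e\in U}b_e$, and define
\[
\pE w^\sigma=\begin{cases}\rho^{|U|}b_U&\text{if }\sigma=\partial U\text{ with }|U|\le t,\\0&\text{otherwise.}\end{cases}
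\]
The set $U$ is unique by (a) and (b), and (ii) is immediate.

\emph{Property (iii).} Fix $\omega$. For $\sigma\in\Lambda_\omega$, let
\[
\mathcal{U}(\sigma)=\{U\subseteq[M] : |U|\le2t,\ \sigma+\partial U\in\Lambda_\omega\}.
\]
Sort the members $U$ of this family by the set of blocks $i$ with $(\sigma+\partial U)_i\in W_i$, together with the values of $\sigma+\partial U$ on those blocks. There are at most $(2^L+1)^m$ types. If $U$ and $U'$ have the same type, then $\partial(U\triangle U')$ vanishes on at least $m/p$ blocks, so $|U\triangle U'|\le t_0$ by (b). Hence
\[
|\mathcal{U}(\sigma)|\le\Upsilon:=2^{(L+1)m}(\mathrm{e}\Delta k^2)^{t_0}.
\]

Let $J\subseteq[M]$ contain each index independently with probability $\rho$. Define a matrix $\mathsf{M}^J$, indexed by $\Lambda_\omega$, by
\[
\mathsf{M}^J_{\sigma,\sigma'}=\begin{cases}b_U&\text{if }\sigma+\sigma'=\partial U\text{ with }U\subseteq J,\ |U|\le t,\\0&\text{otherwise.}\end{cases}
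\]
Its expectation is the moment matrix $\mathsf{M}=(\pE w^{\sigma+\sigma'})_{\sigma,\sigma'}$. Call $\sigma$ \emph{bad} if $J$ contains some $U\in\mathcal{U}(\sigma)$ with $|U|>t$, and \emph{good} otherwise. Each $\sigma$ is bad with probability at most $\Upsilon\rho^t$.

On the good indices, the relation $\mathsf{M}^J_{\sigma,\sigma'}\ne0$ is an equivalence relation. To check transitivity, suppose that $U$ links $\sigma$ to $\sigma'$ and $U'$ links $\sigma'$ to $\sigma''$. Then $U\triangle U'$ is a subset of $J$ and a member of $\mathcal{U}(\sigma)$. It therefore has size at most $t$, and it links $\sigma$ to $\sigma''$. Since $b_{U\triangle U'}=b_Ub_{U'}$, the restriction of $\mathsf{M}^J$ to an equivalence class has the form $yy^\top$ for a sign vector $y$.

So $\mathsf{M}^J$ becomes positive semidefinite when its bad rows and columns are set to zero. The expectation of this modified matrix differs from $\mathsf{M}$ in at most $\Upsilon$ entries per row, and by at most $2\Upsilon\rho^t$ in each. Thus $\mathsf{M}\succeq-2\Upsilon^2\rho^tI$. Finally, by \eqref{eq:k} and \eqref{eq:s},
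\[
2\Upsilon^2\rho^t\le2\Bigl(2^{2(L+1)k}(\mathrm{e}\Delta k^2)^{2s/k}\mathrm{e}^{-\epsilon s/8}\Bigr)^n\le\epsilon .\qedhere
\]
\end{proof}

\section{Lower bounds on the size of relaxations}\label{sec:proofs}

Both main theorems follow from one statement about products of blocks.

\begin{theorem}\label{thm:blocks}
For all $\theta,\eta\in(0,1)$ there are $k,s,Q_0$ such that the following holds for all $n\ge1$ and $Q\ge Q_0$. Let $m=kn$, let $X=X_1\times\dots\times X_m$ be a product of blocks, and let $B$ be a function on $X$ with
\[
B(u)\succeq0,\qquad\Tr B(u)\le2Q^{(1-\theta)m}\qquad(u\in X).
\]
Then there are a polynomial $h$ of the form given in Proposition~\ref{prop:hard}, with $|h|\le\eta$ on $[-1,1]^{sm}$, and characters $\chi_{ij}$ of $X_i$, such that no $A\succeq0$ with $\Tr A\le1$ satisfies
\begin{equation}\label{eq:certificate}
1-\eta+h\bigl((\re\chi_{ij}(u_i))_{i\in[m],\,j\in[s]}\bigr)=\Tr AB(u)\qquad(u\in X).
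\end{equation}
\end{theorem}

\begin{proof}
Let $p=\lceil5/\theta\rceil$ and $\epsilon=\eta/6$. Take $k,s,h$ and $\pE$ from Proposition~\ref{prop:hard}, and let $r=\lceil2k/\epsilon\rceil$. Take the seeds $\chi^{(i)}=(\chi_{ij})_j$, the operator $\cK$ and the matrices $G_\omega$ from Proposition~\ref{prop:manyblocks}. Since $|X|\le Q^{2m}$ and $\Tr B(u)^p\le(\Tr B(u))^p$, we have
\begin{equation}\label{eq:Gbound}
\|G_\omega\|\le(2C)^m\,Q^{2m/p}\cdot2Q^{(1-5/p)m}=2\bigl(2CQ^{1-3/p}\bigr)^m .
\end{equation}

Suppose that $A$ satisfies \eqref{eq:certificate}, and let $g(w)=\Tr A(\cK B)(w)$. We estimate $\pE g$ in two ways.

\emph{Upper bound.} The left-hand side of \eqref{eq:certificate} is at most $1$, so $0\le g\le1$. The $k$ variables of a monomial of $h$ lie in different blocks. By \eqref{eq:moments},
\[
g(w)=1-\eta-\frac1M\sum_e\tau_e\,b_ew^{\sigma(e)},\qquad\text{with }\tau_e\ge(1-2/r)^k\ge1-\epsilon .
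\]
Property (ii) therefore gives
\begin{equation}\label{eq:upper}
\pE g\le1-\eta-(1-\epsilon)^2\le-4\epsilon .
\end{equation}

\emph{Lower bound.} We have
\[
g(w)=\sum_\omega\|q_\omega(w)\|_2^2,\qquad q_\omega(w):=G_\omega^{1/2}(v_\omega(w)\otimes I)A^{1/2}.
\]
Obtain $\bar q_\omega$ from $q_\omega$ by setting to zero the entries of $v_\omega$ that are damped in more than $(1-1/p)m$ blocks. Then $\bar q_\omega$ has spectrum in $\Lambda_\omega$.

At most $2^{(s+1)m}$ entries are removed. The square of each is at most $\lambda^{-(1-1/p)m}\le Q^{-(1-2/p)m}$. By \eqref{eq:Gbound} and $\Tr A\le1$, for all $w$,
\[
\|q_\omega(w)-\bar q_\omega(w)\|_2\le\kappa,\qquad\text{where }\kappa^2:=2\bigl(4^{s+1}\cdot2C\,Q^{-1/p}\bigr)^m .
\]
The numbers $s$, $C$ and $|\cW|$ depend only on $\theta$ and $\eta$. So we may choose $Q_0$, independently of $m$, such that $Q\ge Q_0$ is large enough for Section~\ref{sec:kernels} and implies
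\[
3\kappa\,|\cW|^m\le2^{-sm}\epsilon .
\]
Put $\bar g=\sum_\omega\|\bar q_\omega\|_2^2$. As $\|q_\omega(w)\|_2\le1$, we get
\[
|g-\bar g|\le|\cW|^m(2\kappa+\kappa^2)\le2^{-sm}\epsilon
\]
everywhere. Each of the $2^{sm}$ Fourier coefficients of $g-\bar g$ obeys the same bound, so $|\pE(g-\bar g)|\le\epsilon$ by (ii). Applying (iii) to the entries of each $\bar q_\omega$ gives $\pE\bar g\ge-\epsilon\,\E_w\bar g(w)\ge-2\epsilon$. Hence $\pE g\ge-3\epsilon$, which contradicts \eqref{eq:upper}.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

\begin{proof}
Take $k,s,Q_0$ from Theorem~\ref{thm:blocks}, applied with $\theta/2$ and $\eta$. Let $Q=\lfloor2^{-k}(d/k)^{1/k}\rfloor$. Choose $d_0$ so that $d\ge d_0$ implies
\[
Q\ge\max\{Q_0,2^k\},\qquad Q^{(1-\theta/2)k}\ge d^{1-\theta}.
\]
By Bertrand's postulate there are primes $P_g\in(2^{g-1}Q,2^gQ]$ for $g\in[k]$. They are distinct and lie in $[Q,Q^2]$, and their product $\Pi$ is at most $d/k$. By the Chinese remainder theorem,
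\[
X:=\Z_\Pi^n\cong\Z_{P_1}^n\times\dots\times\Z_{P_k}^n
\]
is a product of $m=kn$ blocks. For $z\in\Z_\Pi^n$, let $\x(z)=(\cos(2\pi z_a/\Pi))_{a\in[n]}\in\K$.

Apply Lemma~\ref{lem:factor} to the map $z\mapsto\mathbf{t}(\x(z))\in\cR$. It gives a function $B$ with
\[
\Tr B\le d^{(1-\theta)n}+1\le2Q^{(1-\theta/2)m}.
\]
Let $h$ and $\chi_{ij}$ be given by Theorem~\ref{thm:blocks}. Block $i$ is a quotient of one coordinate $z_{a(i)}$. As a function on $X$, the character $\chi_{ij}$ therefore has the form $\exp(2\pi\mathrm{i}\,l_{ij}z_{a(i)}/\Pi)$ with $0\le l_{ij}<\Pi$. Its real part is $T_{l_{ij}}(x_{a(i)}(z))$. Define
\[
f(\x):=h\Bigl(\bigl(T_{l_{ij}}(x_{a(i)})\bigr)_{i\in[m],\,j\in[s]}\Bigr).
\]
This is an average of signed products of $k$ Chebyshev polynomials. So $\deg f\le k\Pi\le d$ and $\|f\|_{1,T}\le1$. Also $|f|\le\eta$ on all of $\K$.

If $f_{\cR}\ge-(1-\eta)$, then the affine function $y\mapsto1-\eta+\sum_\alpha f_\alpha y_\alpha$ is nonnegative on $\cR$. It is at most $1$ on $\mathbf{t}(\K)$. Lemma~\ref{lem:factor} then gives an $A\succeq0$ with $\Tr A\le1$ that satisfies \eqref{eq:certificate}, a contradiction.
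\end{proof}

\subsection*{Proof of Corollary \ref{cor:threshold}}

\begin{proof}
Let $\frac12<c<1$ and $\eta\in(0,1)$. For all large $d$ and all $n$, Theorem~\ref{thm:main} gives $\mathcal{E}_{n,d}(d^{cn})\ge1-2\eta$, and Example~\ref{ex:sqrt} gives $\mathcal{E}_{n,d}(d^{cn})\le1$. For $c>1$ and large $d$, Example~\ref{ex:schmudgen} gives $\mathcal{E}_{n,d}(d^{cn})\le56^2d^{2-2c}$. The last statement follows from Theorem~\ref{thm:main} with $2\eta<1-\epsilon$, together with Example~\ref{ex:schmudgen}.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:boolean}}

\begin{proof}
Again take $k,s,Q_0$ from Theorem~\ref{thm:blocks}, applied with $\theta/2$ and $\eta$. Fix $b\ge1$ with $Q:=2^b\ge Q_0$, and put $d=kb$ and $m=k\lfloor n/d\rfloor$. Split the first $bm$ variables into $m$ blocks $\{\pm1\}^b\cong\F_2^b$, and set the remaining variables to $1$. For large $n$ one has $2^{(1-\theta)n}\le Q^{(1-\theta/2)m}$.

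Apply Lemma~\ref{lem:factor} and Theorem~\ref{thm:blocks} as before. The characters $\chi_{ij}$ are now monomials, so substituting them into $h$ gives
\[
f(\x)=-\frac1M\sum_eb_e\prod_{i\in I_e}x_i,\qquad|I_e|\le d,\qquad|f|\le\eta\ \text{ on }\{\pm1\}^n .
\]
As before, the infimum of $-\frac1M\sum_eb_ey_{I_e}$ over $\cR$ is less than $-(1-\eta)$. So the relaxation has value greater than $1-\eta/2$ for the system $\prod_{i\in I_e}x_i=b_e$ $(e\in[M])$. On the other hand, an assignment $\x$ satisfies a fraction $\frac12(1-f(\x))\le\frac12+\frac\eta2$ of these equations.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

For large degree and fixed accuracy, the two bounds in Theorem~\ref{thm:dKV} describe all that semidefinite relaxations can guarantee in the $1$-norm. At size $d^{cn}$ with $c<1$, the first cannot be improved by a constant factor. At size $d^{cn}$ with $c>1$, the second is arbitrarily accurate. No other kernel, choice of basis functions or set of auxiliary variables can move this threshold.

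Our results have three limitations.
\begin{enumerate}
\item The constraints must not depend on the objective, and some assumption of this kind is necessary. The hard polynomial $f$ is a multi-affine function of $skn$ Chebyshev polynomials. Once their degrees are known, interpolating $h$ at the vertices of its cube certifies $f\ge-\eta$ with $2^{skn}$ terms, however large $d$ is.

\item We have no explicit value for $d_0(\theta,\eta)$, because Lemma~\ref{lem:key} is proved by compactness. All other constants are effective. It is natural to ask whether $d^{(1-o(1))n}$ can be improved to $\Omega(d)^n$.

\item The degree must be large. Theorem~\ref{thm:boolean} says nothing about the maximum cut problem, for example, which is the motivating case for the $1$-norm in \cite{dKV}. We do not know whether, for each $\theta>0$, there is a constant accuracy for maximum cut that requires size $2^{(1-\theta)n}$.
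\end{enumerate}

\begin{thebibliography}{99}

\bibitem{ABS} N. Alon, B. Bukh and B. Sudakov. Discrete Kakeya-type problems and small bases. \emph{Israel Journal of Mathematics} 174:285--301, 2009.

\bibitem{Averkov} G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. \emph{SIAM Journal on Applied Algebra and Geometry} 3:128--151, 2019.

\bibitem{Bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{BGH} A. T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

\bibitem{BDP} J. Bri\"et, D. Dadush and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. \emph{Mathematical Programming} 153:179--199, 2015.

\bibitem{CLRS} S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. \emph{Journal of the ACM} 63(4), 2016.

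\bibitem{dKV} E. de Klerk and J. C. Vera. The link between $1$-norm approximation and effective Positivstellens\"atze for the hypercube. arXiv:2404.04190, 2024.

\bibitem{BI} \emph{Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence}. arXiv:2612.35578, 2026.

\bibitem{FMPTW} S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. \emph{Journal of the ACM} 62(2), 2015.

\bibitem{GPT} J. Gouveia, P. A. Parrilo and R. R. Thomas. Lifts of convex sets and cone factorizations. \emph{Mathematics of Operations Research} 38:248--264, 2013.

\bibitem{GdKV} S. Gribling, E. de Klerk and J. C. Vera. Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies. arXiv:2605.31496, 2026.

\bibitem{Grigoriev} D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoretical Computer Science} 259:613--622, 2001.

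\bibitem{HM} J. W. Helton and S. A. McCullough. A Positivstellensatz for non-commutative polynomials. \emph{Transactions of the American Mathematical Society} 356:3721--3737, 2004.

\bibitem{KW} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics} 12:363--366, 1960.

\bibitem{KL} P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

\bibitem{KMR} P. K. Kothari, R. Meka and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In \emph{Proceedings of STOC}, 2017.

\bibitem{LS} M. Laurent and L. Slot. An effective version of Schm\"udgen's Positivstellensatz for the hypercube. \emph{Optimization Letters} 17:515--530, 2023.

\bibitem{LRS} J. R. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In \emph{Proceedings of STOC}, 2015. arXiv:1411.6317.

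\bibitem{LWdW} T. Lee, Z. Wei and R. de Wolf. Some upper and lower bounds on PSD-rank. \emph{Mathematical Programming} 162:495--521, 2017.

\bibitem{OpenAI} OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, \url{github.com/openai/math}, 2026.

\bibitem{Scheiderer} C. Scheiderer. Spectrahedral shadows. \emph{SIAM Journal on Applied Algebra and Geometry} 2:26--44, 2018.

\bibitem{Sch91} K. Schm\"udgen. The $K$-moment problem for compact semi-algebraic sets. \emph{Mathematische Annalen} 289:203--206, 1991.

\bibitem{Schoenebeck} G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In \emph{Proceedings of FOCS}, 2008.

\bibitem{ZG} Y. Zhao and T. Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976, 2026.

\end{thebibliography}

\end{document}
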